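# The Limits of Slater-Free Learning in Stochastic Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms for constrained contextual bandits dispense with Slater's condition, given optimistic regression oracles with a known error rate. We determine how far this can go for one constraint and finitely many actions, asking only for sublinear regret and violation on each fixed instance. Under Slater's condition, one algorithm achieves this for all measurable rewards and costs. Without it, no algorithm achieves it for all continuous costs on $[0,1]$, even with two actions, known rewards and a known context distribution.

For a known context distribution, we characterize the learnable families of instances. On weakly closed families, an optimistic algorithm succeeds whenever any algorithm does. The least cardinality of a non-learnable cost class is the bounding number $\mathfrak b$. Finally, we construct an infinite cost class that admits $\tilde O(\sqrt T)$ regret and violation for every known non-atomic context distribution, but is not learnable when that distribution is unknown.

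## 1. Introduction

In a constrained contextual bandit, the learner sees a context, takes an action, and observes a reward and a signed cost. It wants high total reward and nonpositive total cost. Slater's condition asks for a policy whose mean cost is at most $-\delta<0$.

Slivkins et al. (2023) obtained $\tilde O(\sqrt T/\delta)$ regret and violation under this condition, and Guo & Liu (2024) obtained $\tilde O(T^{3/4})$ without it. Guo, Zu & Liu (2025) then gave an $\tilde O(\sqrt T)$ guarantee free of $\delta$. Their Optimistic³ framework keeps two other requirements. It needs optimistic oracles whose errors are controlled by the sizes of finite function classes (their Assumption 3.2). It also needs the context distribution, and they ask whether this can be avoided (their Remark 5.8). This leads to our question:

*For which problems can Slater's condition be removed, and what must the learner know in its place?*

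Minimax bounds cannot answer this for rich classes, where worst-case regret is linear even without constraints. We therefore fix the instance and let $T$ grow. Our contributions are as follows.

- **Slater's condition cannot be removed in general** (Theorem 5.1). Every algorithm has linear violation for some smooth cost, or linear regret along a sequence of horizons for some continuous cost.
- **We locate the boundary when the context distribution is known.** Theorem 5.2 gives a necessary and sufficient condition, and Theorem 6.1 gives the exact cardinality to which finiteness of the cost class can be relaxed.
- **Knowing the context distribution can be indispensable** (Theorem 7.1). For one infinite class, it makes the difference between $\tilde O(\sqrt T)$ and no sublinear guarantee.

| Cost class | Slater assumed | Context law known | Outcome |
|---|---|---|---|
| Finite, with optimistic oracles | no | yes | $\tilde O(\sqrt T)$ (Guo et al., 2025) |
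| All measurable | yes | no | learnable (Prop. 4.4) |
| All Hölder | no | no | learnable (Prop. 4.4) |
| All continuous | no | yes | **not learnable** (Thm. 5.1) |
| Graph class | no | yes, non-atomic | $\tilde O(\sqrt T)$ (Thm. 7.1) |
| Graph class | no | no | **not learnable** (Thm. 7.1) |

*Table 1.* "Learnable" means sublinear regret and violation on every fixed feasible instance.

## 2. Related Works

**Learning without Slater's condition.** Sarkar & Sinha (2026) give a reduction to regression for adversarial contexts. Ben Yahmed (2026) recovers the rates of Guo et al. (2025) by linear programming and extends them to unknown context distributions. That work takes finite classes and optimistic oracles as given, so it does not conflict with Theorem 7.1.

The closest lower bound we know for cumulative violation is the $\Omega(\sqrt{T\log T})$ bound of Aggarwal (2026) on the larger of regret and violation. It concerns online convex optimization with noisy constraints, and its instances depend on $T$. The linear lower bound of Mannor et al. (2009) needs an adversary. Our lower bounds are linear on fixed i.i.d. instances.

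**Universal consistency.** Unconstrained contextual bandits are learnable for continuous rewards (Yang & Zhu, 2002) and for all measurable rewards (Blanchard et al., 2023). Constrained statistical learning with rich classes has been studied under strict feasibility (Scott & Nowak, 2005; Rahimi et al., 2026). Rahimi et al. remark that they know of no result showing that the Slater margin creates an information-theoretic barrier. Theorem 5.1 gives such a barrier at margin zero in the bandit model.

Our algorithm combines existing ideas: a dense policy sequence as in Blanchard et al., a shrinking constraint tolerance as in Scott & Nowak, and the doubly optimistic rule of Chen et al. (2022).

**Topological methods.** Topological criteria for consistent inference go back to Le Cam & Schwartz (1960) and Dembo & Peres (1994); see also Boeken et al. (2026). Lemma 5.4 and condition (b) of Theorem 5.2 adapt their approach. Our hard instances use arbitrarily slow convergence, as in Bayes error estimation (Antos et al., 1999). Dudley et al. (1994) separated known from unknown distributions for *uniform* PAC learning. Our separation holds instance by instance and disappears under Slater's condition. Set-theoretic independence in learning was exhibited by Ben-David et al. (2019).

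## 3. Stochastic Constrained Contextual Bandits

**Model:** The context set $\mathcal X$ is a standard Borel space, the action set $\mathcal A$ is finite, and contexts are i.i.d. with law $P$. An *instance* $\theta=(f,g)$ consists of measurable functions $f:\mathcal X\times\mathcal A\to[0,1]$ and $g:\mathcal X\times\mathcal A\to[-1,1]$. Given $(x_t,a_t)$, the outcome $(r_t,c_t)\in[0,1]\times[-1,1]$ is drawn from a fixed *outcome law* with means $f(x_t,a_t)$ and $g(x_t,a_t)$.

For a policy $\pi:\mathcal X\to\Delta(\mathcal A)$, write $h(\pi)=\mathbb E_x\sum_a\pi(a|x)h(x,a)$. An instance is *feasible* if some policy has $g(\pi)\le0$. It satisfies *Slater's condition* if some policy has $g(\pi)<0$.

When $P$ is fixed, we identify functions that agree almost everywhere and use the weak topology of $L^2(P)$. The policies form a bounded, closed, convex set, which is therefore weakly compact. So a feasible instance has an optimal policy $\pi^*$, with value
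$$\nu^*(\theta)=\max\{f(\pi):g(\pi)\le0\}.$$

**Regret and Constraint Violation:** We use the metrics of Guo et al. (2025):
$$\mathcal R(T)=T\nu^*-\mathbb E\sum_{t=1}^Tr_t,\qquad \mathcal V(T)=\mathbb E\sum_{t=1}^Tc_t .$$
An algorithm is any measurable randomized rule. It may depend on $T$ and, unless stated otherwise, on $P$.

**Definition 3.1.** An algorithm *learns* a family $\mathcal M$ of feasible instances if, for every $\theta\in\mathcal M$ and every outcome law for $\theta$,
$$\limsup_{T\to\infty}\mathcal R(T)/T\le0\quad\text{and}\quad\limsup_{T\to\infty}\mathcal V(T)/T\le0 .$$

We write $\mathcal M(\mathcal G)$ for all feasible instances with $g\in\mathcal G$ and arbitrary $f$.

**Gate instances:** Our lower bounds use two actions. Action 0 has mean reward and mean cost zero. Action 1 has reward 1 and mean cost $w(x)\in[0,1]$. Let $u_T=\frac1T\mathbb E\sum_t r_t$, which here is the expected fraction of rounds using action 1. Then
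$$\nu^*=P(w=0),\qquad \mathcal R(T)=T(\nu^*-u_T),\qquad \mathcal V(T)\ge Tu_T\inf w .\tag{1}$$

## 4. Optimistic sieve framework for general cost classes

Fix nested finite partitions $\mathcal B_1,\mathcal B_2,\dots$ generating the Borel sets of $\mathcal X$. On $[0,1]^d$, use dyadic cubes. Let $\Pi_n$ contain the policies that are constant on the cells of $\mathcal B_n$ and whose probabilities are multiples of $2^{-n}$. These sets are finite and nested. For $|h|\le1$, define
$$e_n(h)=|\mathcal A|2^{-n}+\sum_a\big\|h(\cdot,a)-\mathbb E[h(\cdot,a)\mid\mathcal B_n]\big\|_{L^1(P)} .$$

**Lemma 4.1.** *We have $e_n(h)\to0$. Every policy $\pi$ has an approximant $\pi^{(n)}\in\Pi_n$ with $|h(\pi^{(n)})-h(\pi)|\le e_n(h)$ for all $|h|\le1$.*

Let $\nu_n(\theta;z)=\max\{f(\pi):\pi\in\Pi_n,\ g(\pi)\le z\}$, with $\max\emptyset=-\infty$.

**Definition 4.2.** A *common tolerance* for $\mathcal M$ is a nonnegative sequence $z_n\to0$ such that $\liminf_n\nu_n(\theta;z_n)\ge\nu^*(\theta)$ for every $\theta\in\mathcal M$.

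---

**Optimistic Sieve with tolerance $(z_n)$**

**Initialization:** Let $n=n(T)$ be the largest $n\le T$ with $|\Pi_n|\le\log T$. Play arbitrarily if there is none. Otherwise, treat each policy in $\Pi_n$ as an arm and play it once.

In each later round:

- **Optimistic Learning:** For an arm played $k$ times, compute its mean observed reward $\bar r$, its mean observed cost $\bar c$, and $\beta=\sqrt{6\log T/k}$.
- **Optimistic Decision:** Among arms with $\bar c-\beta\le z_n$, play one maximizing $\bar r+\beta$. Play any arm if none qualifies.

---

**Lemma 4.3.** *For large $T$, if $\nu_n(\theta;z_n)>-\infty$ at $n=n(T)$, then*
$$\mathcal R(T)\le T\big(\nu^*-\nu_n(\theta;z_n)\big)+O(\sqrt T\log T),\qquad \mathcal V(T)\le Tz_n+O(\sqrt T\log T).$$
*Hence Optimistic Sieve learns every family for which $(z_n)$ is a common tolerance.*

**Proposition 4.4.** *The following families have a common tolerance:*

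1. *all instances satisfying Slater's condition, with $z_n=0$;*
2. *all feasible instances on $[0,1]^d$ with Hölder costs, of any exponent and constant, with $z_n=1/n$;*
3. *$\mathcal M(\mathcal G)$, when $\mathcal G$ is a countable union of totally bounded subsets of $L^1(P)$.*

The algorithm uses $P$ only through the choice of tolerance, so in the first two cases it does not need $P$. The proofs are in Appendix A.

## 5. Theoretical Results

**Theorem 5.1.** *Let $P$ be uniform on $[0,1]$ and let $\eta\in(0,1)$. For every algorithm, at least one of the following holds for gate instances with Bernoulli costs:*

- *there is a $C^\infty$ function $w$ with $\liminf_T\mathcal V(T)/T>0$;*
- *there is a continuous function $w$ with $\limsup_T\mathcal R(T)/T\ge1-\eta$.*

**Theorem 5.2.** *Let $P$ be known and let $\mathcal M$ be any family of feasible instances. The following are equivalent.*

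*(a) Some algorithm learns $\mathcal M$.*

*(b) For every rational $q$, the set $\{\theta\in\mathcal M:\nu^*(\theta)>q\}$ is a countable union of relatively weakly closed subsets of $\mathcal M$.*

*If $\mathcal M$ is weakly closed, they are also equivalent to:*

*(c) $\mathcal M$ has a common tolerance, and so is learned by Optimistic Sieve.*

*Remark 5.3.* Changing the cost of action 0 to any $-\delta<0$ makes the instances of Theorem 5.1 learnable, by Proposition 4.4. So the failure comes from the missing margin. Weakly closed families include all norm-closed convex ones. For these, (c) identifies what must replace the margin: one rate of approach to feasibility, shared by all instances. Slater's condition supplies the rate $z_n=0$.

### 5.1. Two Lemmas Behind the Lower Bounds

The first lemma says that, at a fixed horizon, a learner cannot tell rapid oscillation from noise. Fix a finite outcome set $\mathcal Y$. Let $\mathcal K$ be the set of outcome laws $\kappa(y|x,a)$ supported on $\mathcal Y$. It is a weakly compact subset of $L^2(P;\mathbb R^{\mathcal A\times\mathcal Y})$.

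**Lemma 5.4.** *For every algorithm and horizon, the expected average reward $u_T(\kappa)$ is weakly continuous on $\mathcal K$.*

*Proof.* Expanding over actions and outcomes gives
$$u_T(\kappa)=\sum_{a_{1:T},\,y_{1:T}}\int W(x_{1:T};a_{1:T},y_{1:T})\prod_{t=1}^T\kappa(y_t|x_t,a_t)\,dP^{\otimes T}.$$
Here $W\in[0,1]$ is the average reward times the product of the algorithm's action probabilities, averaged over any internal randomness. It does not depend on $\kappa$.

Fix one term of this finite sum. If $W=\prod_tW_t(x_t)$ with bounded factors, the term is a product of weakly continuous linear functionals. Linear combinations of such products are dense in $L^1(P^{\otimes T})$. Since $0\le\kappa\le1$, the term is in general a uniform limit of weakly continuous functions. ∎

The second lemma turns indistinguishability at each horizon into one hard instance. Let $\bar{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of $\mathbb N$. The product $S=\bar{\mathbb N}^{\mathbb N}$ is compact and metrizable. Let $S_\infty$ be the set of sequences with an infinite coordinate. Write $s\le^*h$ if $s_j\le h_j$ for all but finitely many $j$.

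**Lemma 5.5.** *Let each $A_T:S\to[0,1]$ be continuous, and suppose $\liminf_TA_T(s)=0$ on $S_\infty$. Then there is $h\in\mathbb N^{\mathbb N}$ such that $\liminf_TA_T(s)=0$ whenever $s\not\le^*h$. In particular, this holds for $s=h+1$.*

*Proof.* The set $F_k=\{s:A_T(s)\ge1/k\text{ for all }T\ge k\}$ is compact and misses $S_\infty$. Its $j$-th coordinate projection is thus a compact subset of $\mathbb N$, bounded by some integer $h_{k,j}$. Put $h_j=\max_{k\le j}h_{k,j}$. If $\liminf_TA_T(s)>0$, then $s\in F_k$ for some $k$, so $s_j\le h_j$ for all $j\ge k$. ∎

### 5.2. Impossibility analysis

We prove Theorem 5.1. Let $\sigma_k:\mathbb R\to[0,1]$ be smooth, 1-periodic, and positive exactly on $(0,\eta2^{-k})+\mathbb Z$. Set $\sigma_{k,n}(x)=\sigma_k(nx)$ for finite $n$, and let $\sigma_{k,\infty}$ be the constant $\int_0^1\sigma_k>0$. With $1/\infty=0$, define
$$w_s(x)=\sum_{k\ge1}\frac{2^{-k}}{s_1\cdots s_{k-1}}\,\sigma_{k,s_k}(x),\qquad s\in S.\tag{2}$$
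The series converges uniformly, so $w_s$ is continuous with values in $[0,1]$. It has three further properties.

**Finite sequences have high value.** If $s\in\mathbb N^{\mathbb N}$, the $k$-th term is positive on a set of measure $\eta2^{-k}$. Hence $\nu^*=P(w_s=0)\ge1-\eta$.

**An infinite coordinate makes action 1 costly everywhere.** Suppose the first infinite coordinate is $s_k$. The $k$-th term is a positive constant and all later terms vanish. So $w_s$ is smooth, $\inf w_s>0$, and $w_s$ is determined by the finite string $(s_1,\dots,s_{k-1})$.

**The map $s\mapsto w_s$ is weakly continuous.** As $n\to\infty$, the integral of $\sigma_{k,n}$ over any interval tends to that of $\sigma_{k,\infty}$. By boundedness, $\sigma_{k,n}\to\sigma_{k,\infty}$ weakly. The coefficients in (2) are continuous in $s$, and the tails are uniformly small.

Bernoulli outcome laws are affine in $w$, so Lemma 5.4 shows that $A_T(s)=u_T(w_s)$ is continuous. If $\liminf_TA_T(s)>0$ for some $s\in S_\infty$, then (1) gives the first alternative. Otherwise Lemma 5.5 gives $s\in\mathbb N^{\mathbb N}$ with $\liminf_TA_T(s)=0$, and (1) gives the second. ∎

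*Remark 5.6.* The theorem still holds if the learner receives any finite number $T'(T)$ of additional i.i.d. samples with all outcomes revealed. These only add factors to the integral in Lemma 5.4. So no regression oracle trained on such samples helps, even a universally consistent one.

### 5.3. Characterization analysis

The full proof of Theorem 5.2 is in Appendix B. By Lemma 5.4, the instances on which an algorithm earns at least $q$ from horizon $k$ onward form a closed set. If the algorithm has sublinear violation, membership in this set certifies $\nu^*\ge q$. Conversely, a learner can test countably many closed certificates in the limit. When the certificates are compact, finitely many policies serve each one at each accuracy, which yields a common tolerance.

## 6. How Large Can the Cost Class Be?

The *bounding number* $\mathfrak b$ is the least cardinality of a set $U\subseteq\mathbb N^{\mathbb N}$ for which no $h\in\mathbb N^{\mathbb N}$ satisfies $s\le^*h$ for all $s\in U$. One has $\aleph_1\le\mathfrak b\le2^{\aleph_0}$. If ZFC is consistent, it is consistent with each of $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$ (Blass, 2010).

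**Theorem 6.1.** *For every known $P$ and every cost class with $|\mathcal G|<\mathfrak b$, the family $\mathcal M(\mathcal G)$ is learnable. For uniform $P$ on $[0,1]$, it is not learnable for some class of $\mathfrak b$ continuous costs.*

*Proof.* The first claim follows from Lemmas A.1 and 4.3, because fewer than $\mathfrak b$ sequences have a common $\le^*$-bound.

For the second, take an unbounded $U$ of size $\mathfrak b$ and the costs $\{w_s:s\in U\cup S_\infty\}$. The set $S_\infty$ contributes only countably many functions, so the class has size at most $\mathfrak b$. An algorithm with sublinear violation on this class has $u_T(w_s)\to0$ on $S_\infty$. Let $h$ be given by Lemma 5.5, and choose $s\in U$ with $s\not\le^*h$. Then $\limsup_T\mathcal R(T)/T\ge1-\eta$ on $w_s$. By the first claim, the class has size exactly $\mathfrak b$. ∎

Thus, for known $P$, Slater's condition can be removed for every countable cost class. Whether it can be removed for every class of size $\aleph_1$ is independent of ZFC.

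**Corollary 6.2.** *For known $P$, the family of all feasible two-action instances is learnable if and only if $P$ is purely atomic.*

*Proof.* If $P$ is purely atomic, the set of all costs is totally bounded in $L^1(P)$, and Proposition 4.4 applies. Otherwise, choose a Borel map $\tau:\mathcal X\to[0,1]$ sending the normalized non-atomic part of $P$ to the uniform law. Use cost $w_s\circ\tau$ off the atoms and cost 1 on them. Composition with $\tau$ is a bounded linear map between the corresponding $L^2$ spaces, so it preserves weak continuity. The argument of Section 5.2 then applies, with $\nu^*>0$ for every $s\in\mathbb N^{\mathbb N}$. ∎

## 7. Unknown Context Distributions

Let $\mathcal X=[0,1]\times\mathbb R$. For a real entire function $\psi$, let $Z_\psi=\{(v,\psi(v)):v\in[0,1]\}$ be its graph. The *graph class* consists of the gate instances
$$w_{\psi,\epsilon}(x)=\begin{cases}\epsilon,&x\in Z_\psi,\\ 1,&x\notin Z_\psi,\end{cases}\qquad\epsilon\in[0,1].$$

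**Theorem 7.1.** *The graph class has the following properties.*

1. *It is learnable for every known $P$. If $P$ is also non-atomic, one can guarantee $\mathcal R(T)\le\sqrt T$ and $\mathcal V(T)=O(\sqrt T\log T)$, uniformly in $P$ and the instance.*
2. *Suppose an algorithm does not depend on $P$ and has $\limsup_T\mathcal V(T)/T\le0$ on the class for every non-atomic $P$. For each $\eta\in(0,1)$, it has $\limsup_T\mathcal R(T)/T\ge1-\eta$ for some fixed non-atomic $P$ and some fixed instance in the class. This holds even if it receives any finite number $T'(T)$ of additional i.i.d. contexts.*

A learner that knows $P$ can list the few graphs of substantial mass and test each one. From samples alone, it cannot distinguish noisy costs on one graph from a cost-free graph with a costly copy very close to it. The proof is in Appendix C.

By Proposition 4.4, no such separation exists under Slater's condition. On the graph class, either a negative cost for action 0 or knowledge of $P$ makes learning possible, and learning fails when both are absent.

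## 8. Conclusion

Slater's condition can be removed far beyond finite classes, but not for all continuous costs. For a known context distribution, Theorem 5.2 gives the exact boundary, and Theorem 7.1 shows that this knowledge matters. Our lower bounds are asymptotic and concern infinite classes, so they leave finite-class guarantees intact. We have not characterized learnability when the context distribution is unknown.

## References

- Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
- Antos, Devroye, Györfi. Lower bounds for Bayes error estimation. *IEEE TPAMI*, 1999.
- Ben-David, Hrubeš, Moran, Shpilka, Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- Ben Yahmed. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.
- Blanchard, Hanneke, Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241, 2023.
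- Blass. Combinatorial cardinal characteristics of the continuum. *Handbook of Set Theory*, 2010.
- Boeken, Skapinakis, Genin, Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
- Chen, Gangrade, Saligrama. Strategies for safe multi-armed bandits with logarithmic regret and risk. *ICML*, 2022.
- Dembo, Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.
- Dudley, Kulkarni, Richardson, Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inf. Theory*, 1994.
- Guo, Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. *COLT*, 2024.
- Guo, Zu, Liu. Triple-optimistic learning for stochastic contextual bandits with general constraints. *ICML*, 2025.
- Le Cam, Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.*, 1960.
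- Mannor, Tsitsiklis, Yu. Online learning with sample path constraints. *JMLR*, 2009.
- Rahimi, Pougkakiotis, Kalogerias. Constrained learning with universally learnable concept classes. arXiv:2608.08414, 2026.
- Sarkar, Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.
- Scott, Nowak. A Neyman–Pearson approach to statistical learning. *IEEE Trans. Inf. Theory*, 2005.
- Slivkins, Sankararaman, Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.
- Yang, Zhu. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.*, 2002.

## A. Proofs for Optimistic Sieve

### A.1. Proof of Lemma 4.1

Martingale convergence gives $e_n(h)\to0$. Let $\tilde\pi=\mathbb E[\pi\mid\mathcal B_n]$. Since conditional expectation is self-adjoint,
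$$h(\tilde\pi)=\mathbb E\sum_a\pi(a|x)\,\mathbb E[h(\cdot,a)\mid\mathcal B_n].$$
So $|h(\tilde\pi)-h(\pi)|$ is at most the sum in the definition of $e_n(h)$. Obtain $\pi^{(n)}$ by rounding each probability of $\tilde\pi$ by at most $2^{-n}$ within the simplex. This adds at most $|\mathcal A|2^{-n}$. ∎

### A.2. Proof of Lemma 4.3

Let $N=|\Pi_n|\le\log T$. By Hoeffding's inequality and a union bound, with probability at least $1-4/T$ all empirical means are within their radii $\beta$ of the true means.

On this event, an arm attaining $\nu_n(\theta;z_n)$ always qualifies. The chosen arm therefore has $f(\pi)\ge\nu_n(\theta;z_n)-2\beta$ and $g(\pi)\le z_n+2\beta$. By Cauchy–Schwarz, the terms $2\beta$ sum to at most $4\sqrt{6NT\log T}$. Initialization and the failure event add at most $N+4$ to each bound. The last claim follows because $n(T)\to\infty$. ∎

### A.3. Proof of Proposition 4.4

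Define $\phi_g(j)=\min\{N:e_n(g)\le1/j\text{ for all }n\ge N\}$.

**Lemma A.1.** *If one $h\in\mathbb N^{\mathbb N}$ satisfies $\phi_g\le^*h$ for all $g\in\mathcal G$, then $\mathcal M(\mathcal G)$ has a common tolerance.*

*Proof.* Enlarge $h$ to be strictly increasing. Put $z_n=1/j$ for $h_j\le n<h_{j+1}$, and $z_n=1$ for $n<h_1$. Each $g\in\mathcal G$ has $e_n(g)\le z_n$ for large $n$. Lemma 4.1, applied to $\pi^*$, then gives $\nu_n(\theta;z_n)\ge\nu^*-e_n(f)$. ∎

**Part 1.** Let $g(\pi_0)=-\delta<0$ and $\gamma\in(0,1)$. The policy $(1-\gamma)\pi^*+\gamma\pi_0$ has cost at most $-\gamma\delta$ and reward at least $\nu^*-\gamma$. Its approximants are eventually feasible, so $\liminf_n\nu_n(\theta;0)\ge\nu^*-\gamma$. Let $\gamma\to0$.

**Part 2.** For Hölder $g$, the error $e_n(g)$ decays geometrically, whatever $P$ is. So $e_n(g)\le1/n$ eventually, and we conclude as in Lemma A.1.

**Part 3.** We have $|e_n(g)-e_n(g')|\le2\sum_a\|g(\cdot,a)-g'(\cdot,a)\|_{L^1(P)}$. Hence $e_n\to0$ uniformly on totally bounded sets. On the $i$-th such set, all $\phi_g$ are bounded by one sequence $h^{(i)}$. Apply Lemma A.1 with $h_j=\max_{i\le j}h^{(i)}_j$. ∎

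## B. Proof of Theorem 5.2

### B.1. Proof that (a) implies (b)

Fix an algorithm that learns $\mathcal M$, and take $\mathcal Y=\{0,1\}\times\{-1,1\}$. Every instance has an outcome law in $\mathcal K$. The map $p$ from laws to their means is bounded and linear, hence weakly continuous. By Lemma 5.4, the set
$$\mathcal K_{q,k}=\{\kappa\in\mathcal K:u_T(\kappa)\ge q\text{ for all }T\ge k\}$$
is weakly compact. So $C_{q,k}=\mathcal M\cap p(\mathcal K_{q,k})$ is relatively weakly closed.

Let $\theta=p(\kappa)\in C_{q,k}$ with $\kappa\in\mathcal K_{q,k}$. Let $\bar\pi_T$ be the algorithm's policy under $\kappa$, averaged over rounds and histories. Each context is independent of the past, so $f(\bar\pi_T)=u_T(\kappa)$ and $g(\bar\pi_T)=\mathcal V(T)/T$. A weak cluster point of $(\bar\pi_T)$ is therefore feasible with reward at least $q$. Thus $\nu^*\ge q$ on $C_{q,k}$.

Conversely, if $\theta\in\mathcal M$ and $\nu^*(\theta)>q$, sublinear regret puts $\theta$ in some $C_{q,k}$. Hence
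$$\{\theta\in\mathcal M:\nu^*(\theta)>q\}=\bigcup_{q'\in\mathbb Q,\ q'>q}\ \bigcup_{k}C_{q',k}.$$

### B.2. Proof that (b) implies (a)

List the sets from (b), over all rational levels, as pairs $(q_i,C_i)$ with $\nu^*>q_i$ on $C_i$. For $\theta\in\mathcal M$, put $L_\ell=\max\{q_i:i\le\ell,\ \theta\in C_i\}$. Then $L_\ell<\nu^*(\theta)$ and $L_\ell\uparrow\nu^*(\theta)$.

Let $m_n(\theta)$ be the vector of integrals $\int_Bf(x,a)\,dP$ and $\int_Bg(x,a)\,dP$, for $B\in\mathcal B_n$ and $a\in\mathcal A$.

**Estimation.** Play each action $M=\lfloor\sqrt T\rfloor$ times and form the empirical version $\hat m$. Then $\mathbb E\|\hat m-m_n(\theta)\|_1\le2|\mathcal A||\mathcal B_n|/\sqrt M$. Take the largest $n$ with $2|\mathcal A||\mathcal B_n|n^2\le\sqrt M$; this $n$ tends to infinity with $T$. By Markov's inequality, the event
$$\mathcal E=\{\|\hat m-m_n(\theta)\|_1\le1/n\}$$
has probability at least $1-1/n$. On $\mathcal E$, the resulting estimates $\hat f(\pi)$ and $\hat g(\pi)$ are accurate to $1/n$ for all $\pi\in\Pi_n$.

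**Decision.** Say that $C_i$ *fits* if $\hat m$ is at $\ell_1$-distance at most $1/n$ from $m_n(C_i)$. Put $\hat L_\ell=\max\{q_i:i\le\ell,\ C_i\text{ fits}\}$. Choose the largest $\ell\le n$ for which some $\pi\in\Pi_n$ satisfies
$$\hat f(\pi)\ge\hat L_\ell,\qquad\hat g(\pi)\le1/\ell.\tag{3}$$
Play such a policy in all remaining rounds. If there is none, or $T$ is too small for the estimation step, play arbitrarily.

**Analysis.** On $\mathcal E$, every $C_i$ containing $\theta$ fits. A fixed $C_i$ not containing $\theta$ cannot fit on $\mathcal E$ once $n$ is large. Otherwise there would be $\theta_n\in C_i$ with $\|m_n(\theta_n)-m_n(\theta)\|_1\le3/n$ for infinitely many $n$. The partitions are nested and generate the Borel sets, so these $\theta_n$ would converge weakly to $\theta$. This contradicts relative closedness.

Fix $\ell_0$. For large $T$, on $\mathcal E$, we have $\hat L_{\ell_0}=L_{\ell_0}<\nu^*$. By Lemma 4.1, the approximant of $\pi^*$ then satisfies (3) at level $\ell_0$. So the chosen $\ell$ is at least $\ell_0$, and the chosen policy has
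$$f(\pi)\ge L_{\ell_0}-1/n,\qquad g(\pi)\le1/\ell_0+1/n .$$
Estimation and the complement of $\mathcal E$ contribute $o(T)$. Thus $\limsup\mathcal R(T)/T\le\nu^*-L_{\ell_0}$ and $\limsup\mathcal V(T)/T\le1/\ell_0$. Let $\ell_0\to\infty$.

### B.3. Weakly closed families

Lemma 4.3 shows that (c) implies (a). Now assume (b) and let $\mathcal M$ be weakly closed. The sets $C_i$ above are then weakly compact.

Fix $i$ and $j$. By Lemma 4.1, each $\theta\in C_i$ has a policy $\pi\in\bigcup_n\Pi_n$ with $f(\pi)>q_i$ and $g(\pi)<1/j$. For fixed $\pi$, these conditions are weakly open in $\theta$. A finite subcover gives $N(i,j)$ such that
$$\nu_n(\theta;1/j)>q_i\qquad\text{for all }\theta\in C_i,\ n\ge N(i,j).$$
Choose strictly increasing $N_j\ge\max_{i\le j}N(i,j)$. Put $z_n=1/j$ for $N_j\le n<N_{j+1}$, and $z_n=1$ for $n<N_1$. Then $\liminf_n\nu_n(\theta;z_n)\ge q_i$ whenever $\theta\in C_i$. The supremum of these $q_i$ is $\nu^*(\theta)$, which proves (c). ∎

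## C. Proof of Theorem 7.1

### C.1. Known context distribution

Distinct entire functions agree at finitely many points of $[0,1]$. So distinct graphs are disjoint up to null sets of any non-atomic measure.

For arbitrary $P$ and $\gamma>0$, at most $1/\gamma$ graphs have mass at least $\gamma$ under the non-atomic part. Finitely many atoms carry all but $\gamma$ of the atomic mass. The graph indicators therefore have a finite $2\gamma$-net in $L^1(P)$. Hence the class is totally bounded, and Proposition 4.4 shows that it is learnable.

Now let $P$ be non-atomic and $T\ge2$. Call a graph *heavy* if its mass is at least $T^{-1/2}$. There are at most $\sqrt T$ heavy graphs, and all start open. Play action 1 exactly when the context lies on an open heavy graph. Close a graph once the total cost of its first $k$ plays exceeds $2\sqrt{k\log T}$.

**Violation.** On a heavy graph other than $Z_\psi$, the cost is almost surely 1, so the graph closes within $4\log T+1$ plays. The total cost on $Z_\psi$ is at most $2\sqrt{T\log T}+1$. Action 0 contributes zero in expectation. Therefore
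$$\mathcal V(T)\le\sqrt T(4\log T+1)+2\sqrt{T\log T}+1.$$

**Regret.** If $\epsilon>0$, then $\nu^*=0$. If $\epsilon=0$ and $Z_\psi$ is not heavy, then $T\nu^*\le\sqrt T$. In the remaining case, Hoeffding's inequality shows that $Z_\psi$ closes with probability at most $T\cdot T^{-2}$, so $\mathcal R(T)\le1$.

### C.2. Unknown context distribution

**Construction.** Let $\xi_0,\xi_1,\dots$ be i.i.d. uniform on $[0,1]$, and let $\psi_\xi(v)=\sum_{i\ge0}\xi_iv^i/i!$. This function is entire. Independently, draw $U_t$ uniformly on $[0,1]$ and $J_t$ with
$$\Pr(J_t=0)=1-\eta,\qquad\Pr(J_t=j)=\eta2^{-j}\quad(j\ge1).$$
For $s\in S$, put $d_0(s)=0$ and $d_j(s)=1/s_j$. The context is
$$x_t=\big(U_t,\ \psi_\xi(U_t)+d_{J_t}(s)\big).$$
Action 1 costs $\mathbb I\{J_t\ge1\}$, and action 0 costs zero.

For fixed $(\xi,s)$, the contexts are i.i.d. with a non-atomic law. Off $Z_{\psi_\xi}$, the mean cost of action 1 is 1. On that graph it is the constant
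$$\epsilon(s)=\frac{\mu(s)}{1-\eta+\mu(s)},\qquad\mu(s)=\sum_{j:\,s_j=\infty}\eta2^{-j}.$$
So the instance belongs to the graph class. Let $u_T(\xi,s)$ be the expected fraction of rounds using action 1, and let $A_T(s)=\mathbb E_\xi\,u_T(\xi,s)$.

**Continuity.** Let $N=T+T'(T)$ count all contexts the learner sees. Condition on $(U_t,J_t)_{t\le N}$. The $U_t$ are almost surely distinct.

The vector $Y=(\psi_\xi(U_t))_{t\le N}$ has a Lebesgue density $\rho$ on $\mathbb R^N$. Indeed, given $(\xi_i)_{i\ge N}$, it is an invertible affine image of $(\xi_0,\dots,\xi_{N-1})$, by the Vandermonde determinant.

The conditioning fixes all costs and all first coordinates. Because the algorithm does not depend on $P$, its expected fraction of action 1 given $\xi$ is $H(Y+D(s))$. Here $D(s)=(d_{J_t}(s))_{t\le N}$, and $H:\mathbb R^N\to[0,1]$ is measurable and depends on neither $\xi$ nor $s$. We have
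$$\big|\mathbb EH(Y+D(s'))-\mathbb EH(Y+D(s))\big|\le\big\|\rho(\cdot-D(s'))-\rho(\cdot-D(s))\big\|_{L^1}.$$
The right side tends to zero as $s'\to s$, since $D$ is continuous and translation is continuous in $L^1$. Dominated convergence over $(U_t,J_t)_{t\le N}$ shows that $A_T$ is continuous on $S$.

**Conclusion.** For $s\in S_\infty$, we have $\epsilon(s)>0$. Sublinear violation and (1) force $u_T(\xi,s)\to0$ for every $\xi$, so $A_T(s)\to0$. Lemma 5.5 gives $s\in\mathbb N^{\mathbb N}$ with $\liminf_TA_T(s)=0$. By Fatou's lemma, $\liminf_Tu_T(\xi,s)=0$ for almost every $\xi$.

Fix such a $\xi$. Since $\epsilon(s)=0$, this instance has $\nu^*=1-\eta$, and (1) gives $\limsup_T\mathcal R(T)/T=1-\eta$. ∎
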